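\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sss}{\mathbb{S}}
\newcommand{\Gg}{\mathcal{G}}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Assumption}

\begin{document}

\title{A short proof of convergence to equilibrium\\ for discrete mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gomes, Mohr and Souza on exponential convergence to equilibrium for mean field games with discrete time and finitely many states. We assume that each agent's cost depends only on its state, its own transition probabilities and the population distribution, that optimal transitions exist, that the game is strongly monotone, and that there is a stationary solution near which the averaged Bellman operator is strongly concave modulo constants. The distance to equilibrium is controlled by a sum of two numbers. One contracts at each step forward in time, and the other at each step backward. No summation in time is needed, and no estimate of the value function along the trajectory. The boundedness assumption of the original theorem turns out to be unnecessary.
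\end{abstract}

\section{Introduction}

This paper concerns the long time behavior of the discrete time, finite state version of the mean field games of Lasry and Lions \cite{LL}. The model is due to Gomes, Mohr and Souza \cite{GMS}. Their main result, Theorem 7, says that under monotonicity and concavity assumptions the solution at time $0$, with fixed data at times $-N$ and $N$, approaches the stationary solution exponentially fast as $N\to\infty$. Our purpose is to prove it by a more direct argument.

We first describe the model. There are $d>1$ states, and $\Sss\subset\Rr^d$ is the simplex of probability vectors. When the population has distribution $\pi\in\Sss$, an agent in state $i$ chooses the law $q\in\Sss$ of its next state and pays the finite amount
\[
L_i(\pi,q)=\sum_j c_{ij}(\pi,q)\,q_j .
\]
If $V\in\Rr^d$ is the cost to go at the next instant, the present cost to go is given by the Bellman operator
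\begin{equation}\label{G}
\Gg_\pi(V)_i=\min_{q\in\Sss}\,\{L_i(\pi,q)+q\cdot V\}.
\end{equation}
We call a stochastic matrix \emph{optimal} for $(\pi,V)$ if, for every $i$, its $i$-th row attains this minimum.

\begin{definition}
A sequence $(\pi^n,V^n)\in\Sss\times\Rr^d$, $-N\le n\le N$, is a \emph{solution} if, for $-N\le n<N$,
\[
V^n=\Gg_{\pi^n}(V^{n+1}),\qquad \pi^{n+1}=\pi^nP^n,
\]
where $P^n$ is optimal for $(\pi^n,V^{n+1})$. Its \emph{data} are $\pi^{-N}$ and $V^N$.
\end{definition}

\begin{definition}
A pair $(\bar\pi,\bar V)\in\Sss\times\Rr^d$ is a \emph{stationary solution}, with critical value $\bar\lambda\in\Rr$, if
\[
\Gg_{\bar\pi}(\bar V)=\bar V+\bar\lambda,\qquad \bar\pi=\bar\pi\bar P,
\]
where $\bar P$ is optimal for $(\bar\pi,\bar V)$.
\end{definition}

A scalar added to a vector is added to each component. Since $\Gg_\pi(V+\lambda)=\Gg_\pi(V)+\lambda$, costs are compared in $\Rr^d/\Rr$, with the norm $\|V\|_\#=\min_{\lambda\in\Rr}\|V+\lambda\|$, where $\|\cdot\|$ is Euclidean. For $\pi,\pi'\in\Sss$ we have
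\begin{equation}\label{cs}
|(\pi-\pi')\cdot V|\le\|\pi-\pi'\|\,\|V\|_\#,\qquad \|\pi-\pi'\|\le\sqrt2 .
\end{equation}

The proof in \cite{GMS} sums the Lasry--Lions inequality over symmetric time windows (Proposition 13 there) and extracts a geometric rate from the resulting family of inequalities by a separate induction (Lemma 3). It controls the outermost window by propagating a linearly growing bound on the value function across the whole horizon (Lemma 2). Continuous time finite state games are treated in \cite{GMS2,CZ}, and second order systems in \cite{CLLP,CLLP2,CP}.

The central quantity in this subject is the pairing $h=(\pi-\bar\pi)\cdot(V-\bar V)$, whose use as a Lyapunov function goes back to convex Hamiltonian dynamics \cite{R,CS}. The idea closest to ours is to derive a differential inequality $h'\le-c|h|$ and integrate it from both ends of the time interval. As far as we know, it entered mean field games with Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP}. For recent uses of such pairings see \cite{CM,CZi}. Lyapunov functions of indefinite sign are also classical in hyperbolic dynamics \cite{Lew}.

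We add two observations to these ideas. First, the Lasry--Lions inequality for one time step has two dissipation terms. Absorbing one into $h$ and the other into $-h$ gives two quantities that contract in opposite directions of time, and whose sum controls the distance to equilibrium itself. Second, convexity makes this contraction hold however large the value function is. So the only bound to be proved is at time $-N$, where the distribution is prescribed, and there it follows at once from \eqref{G}.

The paper is organized as follows. In \S\ref{mh} we list our assumptions and derive them from those of \cite{GMS}. In \S\ref{ex} we discuss existence and the entropy penalized model, which shows that the assumptions can be met. The main result, theorem \ref{main}, is proved in \S\ref{conv}, which does not depend on \S\ref{ex} or on any outside result. Numbered references to \cite{GMS} are to the arXiv version.

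\section{Main Assumptions}\label{mh}

The first assumption makes \eqref{G} meaningful.

\begin{hypothesis}\label{h1}
The minimum in \eqref{G} is attained for all $i$, $\pi$ and $V$.
\end{hypothesis}

Our form of the cost is Assumption 7 of \cite{GMS}. For such costs, the Nash minimizers of that paper are exactly our optimal matrices. Their Assumption 4 is therefore assumption \ref{h1} together with uniqueness of the minimizer.

The second is Assumption 8 of \cite{GMS}. It is used once, in proposition \ref{step}.

\begin{hypothesis}\label{h2}
There is $\gamma>0$ such that, for all $\pi,\pi'\in\Sss$ and $V,V'\in\Rr^d$,
\[
\pi'\cdot\big(\Gg_{\pi'}(V)-\Gg_\pi(V)\big)+\pi\cdot\big(\Gg_\pi(V')-\Gg_{\pi'}(V')\big)\ge\gamma\|\pi-\pi'\|^2 .
\]
\end{hypothesis}

The third is used through lemma \ref{pair}.

\begin{hypothesis}\label{h3}
There are a stationary solution $(\bar\pi,\bar V)$, with critical value $\bar\lambda$, and constants $\beta,r>0$ such that
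\[
D(V):=\bar\pi\cdot\big(V+\bar\lambda-\Gg_{\bar\pi}(V)\big)\ge\beta\|V-\bar V\|_\#^2
\qquad\text{whenever }\|V-\bar V\|_\#\le r .
\]
\end{hypothesis}

Theorem 7 of \cite{GMS} takes the existence of a stationary solution for granted; we return to this in \S\ref{ex}. Its concavity hypothesis, Assumption 10, is
\begin{equation}\label{ten}
\pi\cdot\big(\Gg_\pi(V^2)-\Gg_\pi(V^1)\big)+(\pi P^1)\cdot(V^1-V^2)\le-\gamma_\pi\|V^1-V^2\|_\#^2,
\end{equation}
with $\gamma_\pi>0$ and $P^1$ optimal for $(\pi,V^1)$. For $\pi=\bar\pi$, $V^1=\bar V$ and $V^2=V$, the left side is $-D(V)$. Thus \eqref{ten} gives assumption \ref{h3} with $\beta=\gamma_{\bar\pi}$.

The restriction to a ball matters. The left side of \eqref{ten} is at least $\min_j(V^2-V^1)_j-\max_j(V^2-V^1)_j$, so \eqref{ten} cannot hold for all $V^1,V^2$. It has to be read on bounded sets, as is done for the example in \cite[\S4.4]{GMS}. Assumption \ref{h3} follows under either reading.

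The remaining hypothesis of their theorem is Assumption 11, which says that $|c_{ij}(\pi,q)-c_{ij}(\pi',q)|\le K$ for all arguments. We do not need it.

\section{Existence of Solutions}\label{ex}

Theorem \ref{main} applies to every solution, however it is obtained. For completeness we recall how solutions are produced when the costs are continuous, following \cite[Theorems 3 and 5]{GMS}.

\subsection{Continuous costs}

\begin{pro}\label{exist}
Suppose each $L_i$ is continuous and each $(\pi,V)$ has a unique optimal matrix $P(\pi,V)$. Then there is a stationary solution, and there is a solution for every $N$ and all data.
\end{pro}

\begin{proof}
By compactness and uniqueness, $P$ and $\Gg$ are continuous in $(\pi,V)$. Let $A=\max_{i,\pi,q}|L_i(\pi,q)|$. By \eqref{G}, $|\Gg_\pi(V)_i-\min_jV_j|\le A$. Hence
\[
(\pi,V)\mapsto\big(\pi P(\pi,V),\ \Gg_\pi(V)-\min_jV_j\big)
\]
maps $\Sss\times[-A,A]^d$ into itself. Brouwer's theorem gives a fixed point, which is a stationary solution.

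Now fix the data. Given $(\rho^n)\in\Sss^{2N+1}$, compute $V^n=\Gg_{\rho^n}(V^{n+1})$ backward from $V^N$, and then $\pi^{n+1}=\pi^nP(\rho^n,V^{n+1})$ forward from $\pi^{-N}$. The map $(\rho^n)\mapsto(\pi^n)$ is continuous, so it has a fixed point, which yields a solution.
\end{proof}

\subsection{The entropy penalized model}

Let $\epsilon>0$, $\ell_{ij}\in\Rr$, and $L_i(\pi,q)=W_i(\pi)+\sum_jq_j(\ell_{ij}+\epsilon\ln q_j)$, with $0\ln0=0$. Suppose that $(\pi-\pi')\cdot(W(\pi)-W(\pi'))\ge\gamma\|\pi-\pi'\|^2$. The optimal matrix is unique, with $P_{ij}$ proportional to $e^{-(\ell_{ij}+V_j)/\epsilon}$ in each row, and
\[
\Gg_\pi(V)_i=W_i(\pi)-\epsilon\ln\sum_je^{-(\ell_{ij}+V_j)/\epsilon}.
\]
So assumptions \ref{h1} and \ref{h2} hold. If $W$ is continuous, proposition \ref{exist} gives a stationary solution. At $\bar V$ the function $D$ vanishes, its gradient is $\bar\pi-\bar\pi\bar P=0$, and its Hessian is the quadratic form
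\[
u\mapsto\frac1\epsilon\sum_{i,j}\bar\pi_i\bar P_{ij}\big(u_j-(\bar Pu)_i\big)^2 .
\]
Since all $\bar P_{ij}>0$, this form is positive definite on $\Rr^d/\Rr$. Assumption \ref{h3} follows from Taylor's formula.

Without continuity, existence does have to be assumed. Take $d=2$, $\epsilon=1$, $\ell=0$, $W_2=\pi_2$, and let $W_1=\pi_1+1$ if $\pi_1\ge\frac12$ and $W_1=\pi_1-1$ otherwise. Assumptions 4, 7, 8 and 11 of \cite{GMS} hold, and so does \eqref{ten} on bounded sets. A stationary solution would satisfy $\bar\pi_1/\bar\pi_2=e^{W_2(\bar\pi)-W_1(\bar\pi)}$, which is impossible in both cases.

\section{Convergence to equilibrium}\label{conv}

Throughout this section assumptions \ref{h1}--\ref{h3} are in force, and
\[
\kappa=\max\Big\{\frac1{2\sqrt{\beta\gamma}},\ \frac{\sqrt2}{\beta r}\Big\},\qquad \theta=\frac{\kappa}{\kappa+1}\in(0,1).
\]

\subsection{A-priori bounds}

Both bounds concern $\Gg$ alone and make no reference to the evolution. The first is a variant of \cite[Proposition 5]{GMS} for a fixed distribution.

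\begin{lem}\label{range}
For each $\pi\in\Sss$, the number $M(\pi)=\sup_V\|\Gg_\pi(V)\|_\#$ is finite.
\end{lem}

\begin{proof}
Subtracting a constant, we may suppose that $\min_jV_j=V_k=0$. Let $\delta_k\in\Sss$ be the point mass at $k$. Then \eqref{G} gives
\begin{equation}\label{box}
\Gg_\pi(0)_i\le\Gg_\pi(V)_i\le L_i(\pi,\delta_k),
\end{equation}
and there are finitely many pairs $(i,k)$.
\end{proof}

\begin{lem}\label{pair}
Let $\pi\in\Sss$, $V\in\Rr^d$ and $t=\|V-\bar V\|_\#$. Then
\begin{align}
D(V)&\ge\beta\,t\min\{t,r\},\label{low}\\
|(\pi-\bar\pi)\cdot(V-\bar V)|&\le\kappa\big(\gamma\|\pi-\bar\pi\|^2+D(V)\big).\label{young}
\end{align}
\end{lem}

\begin{proof}
By \eqref{cs}, the left side of \eqref{young} is at most $\|\pi-\bar\pi\|\,t$. If $t\le r$, then \eqref{low} is assumption \ref{h3}, and \eqref{young} follows from $2\sqrt{\beta\gamma}\,\|\pi-\bar\pi\|\,t\le\gamma\|\pi-\bar\pi\|^2+\beta t^2$.

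Let $t>r$. Each component of $\Gg_{\bar\pi}$ is a minimum of affine functions, so $D$ is convex. Since $D(\bar V)=0$, we get $\frac rtD(V)\ge D\big(\bar V+\frac rt(V-\bar V)\big)\ge\beta r^2$. This is \eqref{low}, and it gives $\|\pi-\bar\pi\|\,t\le\sqrt2\,t\le\kappa D(V)$.
\end{proof}

\subsection{Exponential convergence}

Given a solution, set $u^n=V^n-\bar V$ and
\[
h_n=(\pi^n-\bar\pi)\cdot u^n,\qquad a_n=\gamma\|\pi^n-\bar\pi\|^2\ge0,\qquad b_n=D(V^n)\ge0 .
\]
The next estimate is the Lasry--Lions computation, as adapted to this model in \cite{GMS}, for a single time step.

\begin{pro}\label{step}
For $-N\le n<N$ we have $h_{n+1}+b_{n+1}\le h_n-a_n$.
\end{pro}

\begin{proof}
Testing the minimum that defines $\Gg_{\pi^n}(\bar V)$ with the rows of $P^n$ gives $\Gg_{\pi^n}(\bar V)\le V^n-P^nu^{n+1}$ componentwise. Averaging against $\pi^n$ yields the first line below. The second is assumption \ref{h2} with $(\pi,\pi',V,V')=(\pi^n,\bar\pi,V^{n+1},\bar V)$, and the third is the definition of $D$:
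\begin{align*}
\pi^{n+1}\cdot u^{n+1}&\le\pi^n\cdot\big(V^n-\Gg_{\pi^n}(\bar V)\big),\\
a_n&\le\bar\pi\cdot\big(\Gg_{\bar\pi}(V^{n+1})-V^n\big)+\pi^n\cdot\big(\Gg_{\pi^n}(\bar V)-\bar V\big)-\bar\lambda,\\
b_{n+1}&=\bar\pi\cdot\big(V^{n+1}-\Gg_{\bar\pi}(V^{n+1})\big)+\bar\lambda .
\end{align*}
Their sum is $\pi^{n+1}\cdot u^{n+1}+a_n+b_{n+1}\le\pi^n\cdot u^n+\bar\pi\cdot(u^{n+1}-u^n)$, which is the claim.
\end{proof}

\begin{teo}\label{main}
Suppose assumptions \ref{h1}--\ref{h3} hold, and fix $\tilde\pi\in\Sss$ and $\tilde V\in\Rr^d$. There is a constant $C$, independent of $N$, such that every solution with $\pi^{-N}=\tilde\pi$ and $V^N=\tilde V$ satisfies
\[
\|\pi^n-\bar\pi\|+\|V^n-\bar V\|_\#\le C\,\theta^{(N-|n|)/2},\qquad |n|<N .
\]
Moreover, $(\bar\pi,\bar V)$ is the only stationary solution in $\Sss\times\Rr^d/\Rr$.
\end{teo}

\begin{proof}
Split $a_n+b_n$ into the two parts
\[
F_n=b_n+h_n,\qquad B_n=a_n-h_n .
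\]
Proposition \ref{step} says that $F_{n+1}\le-B_n$. By \eqref{young}, each of $F_n$ and $B_n$ is at most $(\kappa+1)(F_n+B_n)$. Rearranged, this reads $-B_n\le\theta F_n$ and $-F_n\le\theta B_n$. Therefore
\begin{equation}\label{contract}
F_{n+1}\le-B_n\le\theta F_n,\qquad B_n\le-F_{n+1}\le\theta B_{n+1}.
\end{equation}
These inequalities can be iterated whatever the signs of the terms. Start them from $F_{-N+1}\le-B_{-N}\le h_{-N}$ and $B_{N-1}\le-F_N\le-h_N$. For $|n|<N$ we obtain
\begin{equation}\label{key}
a_n+b_n=F_n+B_n\le\theta^{N+n-1}h_{-N}-\theta^{N-n-1}h_N .
\end{equation}
Since $V^{-N}=\Gg_{\tilde\pi}(V^{-N+1})$, lemma \ref{range} and \eqref{cs} give
\[
|h_{-N}|+|h_N|\le C_0:=\sqrt2\,\big(M(\tilde\pi)+\|\bar V\|_\#+\|\tilde V-\bar V\|_\#\big).
\]
Hence $a_n+b_n\le C_0\theta^{N-|n|-1}$. The estimate follows, because $\|\pi^n-\bar\pi\|=\sqrt{a_n/\gamma}$ and, by \eqref{low}, $\|u^n\|_\#\le\sqrt{b_n/\beta}+b_n/(\beta r)$.

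Finally, a stationary solution $(\pi^*,V^*)$ with critical value $\lambda^*$ gives the solution $(\pi^*,V^*-n\lambda^*)$, along which $h_n$ is constant. Proposition \ref{step} forces $a_n=b_{n+1}=0$. So $\pi^*=\bar\pi$ and, by \eqref{low}, $\|V^*-\bar V\|_\#=0$.
\end{proof}

By \S\ref{mh}, the case $n=0$ contains Theorem 7 of \cite{GMS}, with its Assumption 11 removed. The rate is no worse. That paper works with $\beta=\gamma$ and no restriction on $r$, and its argument bounds the squared distance by $O(N^2(1+\gamma)^{-N})$. For $\beta=\gamma$ and $r\ge2\sqrt2$, theorem \ref{main} gives $O((1+2\gamma)^{-N})$.

If Assumption 11 of \cite{GMS} does hold, then $C$ can be taken independent of the data. Indeed, $|L_i(\pi,q)-L_i(\bar\pi,q)|\le K$, so \eqref{box} shows that $M$ is bounded on $\Sss$. Then $\|V^n\|_\#$ and $|h_n|$ are bounded for all $n<N$, uniformly in the data. This settles $n=N-1$. For smaller $n$, start the backward iteration of \eqref{contract} from $B_{N-2}\le-h_{N-1}$.

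\end{document}
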